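# WHICH KERNELS CAN BE USED IN Q-LEARNING WITH CONTINUOUS STATE SPACE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barty, Girardeau, Roy and Strugarek extended Q-learning to continuous states by spreading each temporal difference with a kernel of vanishing bandwidth. We ask whether any approximation of the identity can serve as the kernel.

The answer is negative, and it involves a sharp threshold. With bandwidths $k^{-b}$ and effective steps $c\log k/k$, convergence on all regular problems of horizon $T$ in dimension $d$ is lost at $cT\Lambda=b(1-bd)/2$, for uniformly sampled states and an explicit range of $b$. The constant $\Lambda$ measures the negative lobes of the Fourier transform of the kernel. Below the threshold we find the exact worst-case error exponent. Above it, the iterates can be almost surely unbounded although the usual summability conditions hold. We compute the threshold for the box kernel.

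## 1. Introduction

A controller facing a Markov Decision Problem looks for a feedback rule of least expected cost. With finitely many states, Q-learning finds such a rule from simulated transitions, by correcting one entry of a table at a time [WD92]. With continuous states, each correction has to be shared with neighbouring states.

Most convergence results obtain this sharing by local averaging [Gor95, OS02, Car14, SX18, Wan26], where what matters is that the weights are nonnegative. Others work in the Hilbert space of a fixed positive definite kernel [BKB22].

Barty, Girardeau, Roy and Strugarek [BGRS06] proposed a scheme that belongs to neither family. At iteration $k$, it adds to the Q-function a bump of width $\eta_k\to0$, multiplied by the temporal difference and by a step $\rho_k$. The scheme is motivated by the fact that the bumps approximate the identity, and the Gaussian is offered as a typical choice. The natural conditions on the steps are

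$$\sum\rho_k\eta_k^d=\infty,\qquad \sum\rho_k^2\eta_k^d<\infty,\qquad \sum\rho_k\eta_k^{2d}<\infty. \tag{1}$$

However, hypotheses (4a) and (4b) of their convergence theorem bear on the random iterates, so the theorem does not say which kernels are admissible. May one, for instance, give the same correction to all states within distance $\eta_k$ of the sample?

The closest earlier result concerns boosting. For a fixed sample and a fixed bandwidth, Cornillon, Hengartner and Matzner-Løber [CHM14] showed that repeated smoothing of residuals can diverge when the kernel is not positive definite, as with the box and Epanechnikov kernels. This does not settle our question, because a vanishing bandwidth eventually damps every fixed frequency.

We show that both outcomes occur, and we locate the boundary between them. Noise at frequency $\xi$ is amplified while $\eta_k\xi$ crosses a negative lobe of the Fourier transform of the kernel. When $\rho_k\eta_k^d$ has order $\log k/k$, this amplification is a power of $k$, which competes with the decay of the noise. Moreover, expanding dynamics can pass the amplified error to the previous decision date at a frequency that is just entering the same lobe. The exponent is then multiplied by the horizon.

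Section 2 describes the algorithm and proves a convergence theorem with no hypothesis on the iterates, followed by a matching divergence theorem. The first proof uses Fourier analysis with frozen coefficients, a classical method for difference schemes [RM67]. Section 3 applies both theorems to the box kernel.

## 2. Theoretical Framework

### 2.1. The control problem.

The state space is the torus $S=\mathbb R^d/\mathbb Z^d$, and the control set $\mathbb U$ is finite. The dynamics are

$$X_{j+1}=f_j(X_j,U_j,W_{j+1}),\qquad j=0,\dots,T-1,$$

with measurable $f_j$ and independent noises $W_j$. The costs $L_j$ and the final cost $G$ are bounded and measurable. Starting from $V_T^*=G$, define

$$Q_j^*(x,u)=\mathbb E\big[L_j(x,u,W_{j+1})+V_{j+1}^*(f_j(x,u,W_{j+1}))\big],\qquad V_j^*=\min_uQ_j^*(\cdot,u).$$

A trajectory is simulated by drawing $X_0$, the noises and the controls independently, with $\mathbb P(U_j=u)=\pi_u>0$.

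We write $\|\cdot\|$ for the $L^2$ norm on $S$ or on $S\times\mathbb U$, with Lebesgue measure on $S$ and counting measure on $\mathbb U$. The characters of $S$ are $\chi_\xi(x)=e^{\mathrm i\xi\cdot x}$, for $\xi\in2\pi\mathbb Z^d$. The letter $C$ denotes constants that may change from line to line.

### 2.2. Local updates with a general kernel.

Given $K:\mathbb R^d\to\mathbb R$ and steps $\rho_k\ge0$, put

$$K_k(x)=\eta_k^{-d}\sum_{l\in\mathbb Z^d}K\Big(\frac{x+l}{\eta_k}\Big),\qquad \alpha_k=\rho_k\eta_k^d .$$

Thus $\alpha_kK_k$ is the bump $\rho_kK(\cdot/\eta_k)$, wrapped around the torus. The Fourier coefficients of $K_k$ are $\hat K(\eta_k\xi)$, where $\hat K(\omega)=\int K(y)e^{-\mathrm i\omega\cdot y}dy$.

**Algorithm 2.1** ([BGRS06]). *Set $Q_j^1=0$ for $j<T$. Write $V_j^k=\min_uQ_j^k(\cdot,u)$ and $V_T^k=G$. At step $k\ge1$:*

- *Simulate a trajectory $(X_j^k,U_j^k,W_j^k)_j$, independently of the past.*
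- *For all $j<T$, compute*

$$\Delta_j^k=L_j(X_j^k,U_j^k,W_{j+1}^k)+V_{j+1}^k(X_{j+1}^k)-Q_j^k(X_j^k,U_j^k),$$

$$Q_j^{k+1}(x,u)=Q_j^k(x,u)+\alpha_k\,\Delta_j^k\,\mathbf 1_{\{U_j^k=u\}}\,K_k(x-X_j^k).$$

Let $\mathcal F_k$ be generated by the drawings made before step $k$, and let $\mathbb E^k$ be the conditional expectation given $\mathcal F_k$. We fix $s\in(0,1]$ and make two standing assumptions.

**(A1)** $K$ is even, $\int K=1$, $|K(y)|\le Ce^{-|y|}$, and

$$\int|K(y+z)-K(y)|^2e^{|y|}dy\le C|z|^{2s}\qquad\text{for }|z|\le1.$$

**(A2)** $\eta_k=k^{-b}$ with $0<b<1/d$, $\alpha_k\to0$, and

$$\gamma:=\liminf k\alpha_k\in(0,\infty],\qquad \frac{k\alpha_k}{\log k}\to c\in[0,\infty].$$

The Gaussian, triangular and Epanechnikov kernels satisfy (A1) with $s=1$. The box kernel satisfies it with $s=1/2$. The two quantities to be compared are built from

$$\Lambda=\sup_{\omega\in\mathbb R^d,\ \lambda\ge1}\Big(-\int_1^\lambda\hat K(t\omega)\,\frac{dt}t\Big),\qquad \beta=\frac{1-bd}2 .$$

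By (A1) and the Cauchy-Schwarz inequality, $\int|K(y+z)-K(y)|dy\le C|z|^s$. Likewise $\|K_k\|\le C\eta_k^{-d/2}$, and $\|K_k(\cdot+z)-K_k\|\le C\eta_k^{-d/2}|z/\eta_k|^s$ for $|z|\le\eta_k$. Take $z=\pi\omega/|\omega|^2$ in the first bound, and average Parseval's identity over $|z|\le\eta_k/t$ in the last. This gives

$$|\hat K(\omega)|\le C(1+|\omega|)^{-s},\qquad \sum_{1+\eta_k|\xi|\ge t}|\hat K(\eta_k\xi)|^2\le C\eta_k^{-d}t^{-2s}\quad(t\ge1). \tag{2}$$

The function $\hat K$ is real and Lipschitz, with $\hat K(0)=1$, so (2) shows that $\Lambda$ is finite. Also $\Lambda=0$ if and only if $\hat K\ge0$, that is, if and only if $K$ is positive definite.

### 2.3. Convergence Proof.

We call a problem *regular* if, for all $j<T$ and all $u$:

- $(X_j,U_j)$ has a density $p_j(x,u)$ that is $s$-Hölder in $x$, with values in an interval $[\underline p,\bar p]\subset(0,\infty)$;
- $\|Q_j^*(\cdot+z,u)-Q_j^*(\cdot,u)\|\le C|z|^s$.

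**Theorem 2.2.** *Consider a regular problem, and suppose $c<\infty$. Put*

$$\kappa=\frac{\bar p\,c\,\Lambda}b,\qquad r=\min(\beta,\ bs,\ \underline p\gamma).$$

*If $T\kappa<r$, then for all $j<T$ and $\epsilon>0$,*

$$n^{\,r-(T-j)\kappa-\epsilon}\,\|Q_j^n-Q_j^*\|\longrightarrow0\qquad\text{a.s. and in mean square.}$$

**Proof:** Below, $o(1)$ refers to $n\to\infty$, uniformly in $k\le n$, in $\xi$ and in $a\in[\underline p,\bar p]$. Since $c<\infty$, we have $\alpha_k\le C\log(k+1)/k$ and $\sum_{k\le n}\alpha_k\le C\log^2n$.

**1. Constant density.** Let $\Phi_{k,n}^a$ be the product of the operators $g\mapsto g-a\alpha_iK_i*g$ for $k\le i<n$. Its Fourier multiplier is

$$m(\xi)=\prod_{k\le i<n}\big(1-a\alpha_i\hat K(\eta_i\xi)\big).$$

We claim that

$$|m(\xi)|+|\partial_am(\xi)|\le n^{\kappa+o(1)}\min\big\{1,\ (k/n)^r(1+\eta_k|\xi|)^s\big\}. \tag{3}$$

A fixed number of initial factors only affects constants, so we may assume that all factors are at least $1/2$. Then $|\partial_am|\le Cm\log^2n$ and

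$$0<m\le\exp\Big(-a\sum_{k\le i<n}\alpha_i\hat K(\eta_i\xi)\Big).$$

Fix $\delta\in(0,1)$, and choose $h\in(0,\delta)$ such that $\hat K(\omega)\ge1-\delta$ for $|\omega|\le h$. Let $l$ be the first index in $[k,n]$ with $\eta_l|\xi|\le h$, or $l=n$ if there is none. We split the sum over $k\le i<l$ into three parts.

- The indices $i\le\log n$ contribute $O((\log\log n)^2)$.
- The indices with $\eta_i|\xi|>1/h$ contribute at most $Ch^s\log n$ in absolute value, by (2).
- The remaining indices, if any, form an interval $[i_1,i_2]$ with $i_1>\log n$ and $i_2/i_1\le h^{-2/b}$. On this interval $i\alpha_i=c\log i_1+o(\log n)$, and a Riemann sum gives

$$-\sum_{i=i_1}^{i_2}\frac{\hat K(\eta_i\xi)}i=-\frac1b\int_{\eta_{i_2}}^{\eta_{i_1}}\hat K(t\xi)\frac{dt}t+o(1)\le\frac\Lambda b+o(1).$$

Hence the factors with $i<l$ have product at most $n^{\kappa+C\delta^s+o(1)}$.

For $l\le i<n$, we have $a\alpha_i\hat K(\eta_i\xi)\ge(1-\delta)^2r/i$ as soon as $i$ exceeds a constant depending on $\delta$. These factors therefore have product at most $C_\delta n^{2\delta r}(l/n)^r$.

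Finally, either $l=k$ or $\eta_{l-1}|\xi|>h$. Since $r\le bs$, both cases give $(l/k)^r\le C_\delta(1+\eta_k|\xi|)^s$. As $\delta$ is arbitrary, (3) follows.

**2. Response to one update.** Put $\Gamma_k^a=\Phi_{k+1,n}^aK_k$, and let $\Gamma$ stand for either $\Gamma_k^a$ or $\partial_a\Gamma_k^a$. By (2) and (3),

$$\sup_\xi|\hat\Gamma(\xi)|\le n^{\kappa-r+o(1)}k^r,\qquad \|\Gamma\|\le n^{\kappa-r+o(1)}k^r\eta_k^{-d/2}. \tag{4}$$

For the second bound, the shell $2^i\le1+\eta_k|\xi|<2^{i+1}$ contributes at most $n^{2\kappa+o(1)}\eta_k^{-d}\min\{2^{-2is},(k/n)^{2r}\}$ to $\|\Gamma\|^2$. These minima sum to $O((k/n)^{2r}\log n)$.

By regularity, the Fourier coefficients of $Q_j^*(\cdot,u)$ satisfy the tail bound in (2) with $k=1$. The same computation thus gives

$$\|\Phi_{1,n}^aQ_j^*(\cdot,u)\|+\|\partial_a\Phi_{1,n}^aQ_j^*(\cdot,u)\|\le n^{\kappa-r+o(1)}. \tag{5}$$

Now fix $j$ and $u$. Write $p=p_j(\cdot,u)$ and $[\Gamma,p]g=\Gamma*(pg)-p\,(\Gamma*g)$. We claim that

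$$\|[\Gamma,p]g\|\le n^{\kappa-r+o(1)}\|g\|. \tag{6}$$

The weight $e^{|x|/(2\eta_k)}$ is submultiplicative on $S$, and the $K_i$ with $i\ge k$ have uniformly bounded $L^1$ norms for this weight. So the weighted $L^1$ norm of $\Gamma$ is at most $e^{C\log^2n}$. For large $n$, the part of $\Gamma$ outside the ball of radius $w=\eta_k\log^3n$ therefore has $L^1$ norm at most $1/n$. We may discard it, since $r<1$.

Tile $S$ by equal cubes of side comparable to $\min(w,1)$. On each cube, $[\Gamma,p]g$ now depends only on the values of $g$ in the $w$-neighbourhood of that cube. Subtracting a constant from $p$ does not change the commutator, and makes $p$ of size $O(w^s)$ on this neighbourhood. The neighbourhoods have bounded overlap, so (4) bounds the operator norm by $n^{\kappa-r+o(1)}k^rw^s$. Since $k^r\eta_k^s\le1$, this proves (6).

**3. Freezing the density.** Let $e_k=Q_j^k(\cdot,u)-Q_j^*(\cdot,u)$ and

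$$g_k(x)=\mathbb E^k\big[(V_{j+1}^k-V_{j+1}^*)(f_j(x,u,W_{j+1}^k))\big].$$

By the definition of $Q_j^*$, the random measure

$$\nu_k=\Delta_j^k\mathbf 1_{\{U_j^k=u\}}\delta_{X_j^k}-p\,(g_k-e_k)\,dx$$

is centred given $\mathcal F_k$. For every $a$, the update can be written

$$e_{k+1}=e_k-a\alpha_kK_k*e_k+\alpha_kK_k*\big((a-p)e_k+pg_k+\nu_k\big).$$

We solve this recursion, evaluate the result at $x$, and only then choose $a=p(x)$. We obtain $e_n(x)=F(p(x),x)$, where

$$F(a,\cdot)=\Phi_{1,n}^ae_1+\sum_{k<n}\alpha_k\Big(\Gamma_k^a*(pg_k)-[\Gamma_k^a,p]e_k+\Gamma_k^a*\nu_k\Big). \tag{7}$$

Since $F$ is a polynomial in $a$,

$$\|e_n\|\le\|F(\underline p,\cdot)\|+\int_{\underline p}^{\bar p}\|\partial_aF(a,\cdot)\|\,da. \tag{8}$$

**4. Backward induction.** Put $\mathcal E_j(k)=(\mathbb E\|Q_j^k-Q_j^*\|^2)^{1/2}$, which is finite for every $k$, and put $\mathcal E_T=0$. We have $|V_j^k-V_j^*|\le\max_u|Q_j^k-Q_j^*|$ at every date $j<T$. Together with Jensen's inequality and the bounds on the densities, this gives

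$$\mathbb E\|pg_k\|^2\le C\mathcal E_{j+1}(k)^2,\qquad \mathbb E(\Delta_j^k)^2\le C\big(1+\mathcal E_j(k)^2+\mathcal E_{j+1}(k)^2\big).$$

For fixed $a$ and $n$, the terms of (7) containing $\nu_k$ are orthogonal martingale differences. Moreover $\alpha_k^2\eta_k^{-d}\le Ck^{-1-2\beta}\log^2n$ and $r\le\beta$. By (4), their sum has mean square norm at most

$$n^{2(\kappa-r)+o(1)}\max_{k<n}\mathbb E(\Delta_j^k)^2.$$

We bound the other terms of (7) by (4), (5), (6) and the triangle inequality. The same estimates apply to $\partial_aF$. Using (8) and summing over $u$, we get

$$\mathcal E_j(n)\le n^{\kappa-r+o(1)}\Big(1+\max_{k<n}\mathcal E_j(k)+\max_{k<n}k^r\mathcal E_{j+1}(k)\Big).$$

Suppose that $\mathcal E_{j+1}(n)\le n^{(T-j-1)\kappa-r+o(1)}$, which holds for $j=T-1$. Then

$$\mathcal E_j(n)\le n^{(T-j)\kappa-r+o(1)}+n^{\kappa-r+o(1)}\max_{k<n}\mathcal E_j(k).$$

Both powers of $n$ tend to zero, so $\mathcal E_j$ is bounded. Inserting this bound gives

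$$\mathcal E_j(n)\le n^{(T-j)\kappa-r+o(1)}, \tag{9}$$

which completes the induction.

**5. Almost sure convergence.** Let $x_j^k=\|Q_j^k-Q_j^*\|^2$, with $x_T^k=0$. The sequence $\alpha_k\eta_k^{-d}$ is bounded, so expanding the square gives

$$\mathbb E^kx_j^{k+1}\le x_j^k+C\alpha_k(x_j^k+x_{j+1}^k)+C\alpha_k^2\eta_k^{-d}.$$

By optional stopping and (9),

$$\mathbb P\Big(\max_{n\le k\le2n}x_j^k>t\Big)\le t^{-1}n^{2(T-j)\kappa-2r+o(1)}.$$

Take $t=n^{2(T-j)\kappa-2r+\epsilon}$ and apply the Borel-Cantelli lemma along the powers of $2$. □

### 2.4. Divergence Proof.

For a rational number $\lambda=q'/q>1$, we define a problem $\mathcal P_\lambda$ with a single control. The state $X_0$ is uniform. Representing states in $[0,1)^d$, we set

$$X_{j+1}=\frac{q'X_j+Z_{j+1}}q\mod1,$$

with $Z_{j+1}$ uniform on $\{0,\dots,q-1\}^d$. The costs are independent fair signs $\pm1$, and $G=0$.

The transition operator sends $\chi_\xi$ to $\chi_{\lambda\xi}$ if $\xi\in2\pi q\mathbb Z^d$, and to $0$ otherwise. In particular, every $X_j$ is uniform. Since $Q^*=0$, the problem is regular, with $\underline p=\bar p=1$.

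**Theorem 2.3.** *Suppose that $K$ is not positive definite.*

*(a) Let $0<c<\infty$, $\kappa=c\Lambda/b$, $T\ge1$ and $\epsilon>0$. There is a rational $\lambda>1$ such that, on $\mathcal P_\lambda$,*

$$\mathbb E\|Q_0^n-Q_0^*\|^2\ge n^{2(T\kappa-\beta)-\epsilon}\qquad\text{for all large }n.$$

*If this exponent is positive, then also $\sup_n\max_j\|Q_j^n\|=\infty$ a.s.*

*(b) Consider any problem in which $X_{T-1}$ is uniform. Let $u$ be a control for which the variance of $L_{T-1}(x,u,W_T)+G(f_{T-1}(x,u,W_T))$ is bounded away from zero, uniformly in $x$. If $\pi_uc\Lambda>b\beta$, in particular if $c=\infty$, then $\sup_n\|Q_{T-1}^n\|=\infty$ a.s.*

**Proof:** Steps 1 to 4 establish (a).

**1. A chain of frequencies.** Let $\xi\in2\pi q^T\mathbb Z^d$ and $0\le i<T$. Let $y_i^k$ be the Fourier coefficient of $Q_{T-1-i}^k$ at $\lambda^i\xi$, and put $y_{-1}^k=0$ and $h_{i,k}=\hat K(\eta_k\lambda^i\xi)$. Then

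$$y_i^{k+1}=y_i^k+\alpha_kh_{i,k}\big(y_{i-1}^k-y_i^k+\zeta_i^k\big), \tag{10}$$

where $\zeta_i^k$ is $\Delta_{T-1-i}^k\,\overline{\chi_{\lambda^i\xi}}(X_{T-1-i}^k)$ minus its conditional mean. Hence, for $N<n$,

$$y_{T-1}^n=v+\sum_{k=N}^{n-1}d_k,\qquad d_k=\sum_{i<T}A_{i,k}\zeta_i^k, \tag{11}$$

where $v$ is $\mathcal F_N$-measurable and the $A_{i,k}$ are deterministic. In particular,

$$A_{0,k_0}=\sum_{k_0<k_1<\dots<k_T=n}\ \prod_{i=0}^{T-1}\Big[\alpha_{k_i}h_{i,k_i}\prod_{k_i<k<k_{i+1}}(1-\alpha_kh_{i,k})\Big]. \tag{12}$$

We shall find $\lambda$, times $N=N(n)\to\infty$, and sets $\Xi_n$ of at least $n^{bd}/C$ frequencies, such that for large $n$

$$\sum_{k=N}^{n-1}A_{0,k}^2\ge n^{2T\kappa-1-\epsilon/2}\qquad\text{for all }\xi\in\Xi_n. \tag{13}$$

The terms of (12) have both signs. We choose $\lambda$ so that the dominant terms cannot cancel.

**2. Choice of the slope.** Fix $\Lambda'\in(0,\Lambda)$ with $2Tc\Lambda'/b>2T\kappa-\epsilon/4$. For $\omega\ne0$, put $h(t)=\hat K(e^{-t}\omega)$ and $H(t)=-\int_0^th$. By the definition of $\Lambda$, we can choose $\omega$ and $\theta>0$ such that

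$$\sup_{t\le t'}\big(H(t')-H(t)-\theta(t'-t)\big)>\Lambda'. \tag{14}$$

This supremum is attained, because $H(t')-H(t)\le\Lambda$, $h(-\infty)=0$ and $h(+\infty)=1$. Every maximizer has $t<t'$, and hence $h(t)=-\theta$. After rescaling $\omega$, we may assume that $(0,\ell)$ is a maximizer.

Put $D(t)=H(t+\ell)-H(t)$ and $M=D(0)=\max D$, so that $M>\Lambda'$. If $D(t)=M$, then $(t,t+\ell)$ is also a maximizer in (14), and so $h(t)=-\theta$. By compactness, there is $\delta_1>0$ such that

$$|t|\le T\ell\ \text{ and }\ D(t)\ge M-\delta_1\quad\Longrightarrow\quad h(t)\le-\theta/2. \tag{15}$$

Let $N=\lceil ne^{-T\ell/b}\rceil$ and $\tau_k=T\ell+b\log(k/n)$, so that $\tau_k\in[0,T\ell]$ for $N\le k\le n$. If we had $\lambda=e^\ell$ and $\eta_n\xi=e^{-T\ell}\omega$, then $h_{i,k}$ would equal $h(\tau_k-i\ell)$. Given a small $\delta>0$, we can therefore choose a rational $\lambda$ near $e^\ell$ and a ball $B$ around $e^{-T\ell}\omega$, both independent of $n$, such that

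$$|h_{i,k}-h(\tau_k-i\ell)|\le\delta\qquad\text{whenever }\eta_n\xi\in B,\ i<T,\ N\le k\le n.$$

We take $\Xi_n=\{\xi\in2\pi q^T\mathbb Z^d:\eta_n\xi\in B\}$, which has the required size.

**3. Proof of (13).** In this step, the constants multiplying $\delta$ do not depend on $\delta$, and $n$ is large. Fix $k_0$ with $0\le\tau_{k_0}\le\delta$. For a term of (12), write $t_i=\tau_{k_i}-i\ell$, so that $t_T=0$.

On $[N,n]$ we have $\alpha_k=(c/b+o(1))(\tau_{k+1}-\tau_k)\log n$ and $\sum\alpha_k^2\to0$. So the product of all the factors $1-\alpha_kh_{i,k}$ in this term equals $n^{(c/b)\Sigma+O(\delta)}$, where

$$\Sigma=\sum_{i=0}^{T-1}\big(H(t_{i+1}+\ell)-H(t_i)\big)=M+\sum_{i=1}^{T-1}D(t_i)+O(\delta).$$

Call the term *good* if $D(t_i)\ge M-\delta_1$ for all $i<T$. For small $\delta$, this condition is automatic at $i=0$. Since $\sum_{k=N}^n\alpha_k=O(\log n)$, the terms that are not good have total absolute value at most

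$$\alpha_{k_0}n^{(c/b)(TM-\delta_1)+C\delta}.$$

By (15), for small $\delta$ a good term has $h_{i,k_i}\le-\theta/4$ for every $i<T$. All good terms thus have the same sign.

If $\delta$ is small, every choice of $k_1,\dots,k_{T-1}$ with all $t_i\in[0,\delta]$ is correctly ordered and gives a good term. The sum of $\alpha_{k_i}$ over each of these ranges tends to infinity. The good terms therefore have total absolute value at least

$$\alpha_{k_0}n^{(c/b)TM-C\delta}.$$

For small $\delta$ they dominate, so $|A_{0,k_0}|$ is at least half of this last quantity. The number of admissible $k_0$ has order $n$, and each has $\alpha_{k_0}\ge1/n$. Since $M>\Lambda'$, this proves (13) for $\delta$ small enough.

**4. From amplification to divergence.** Put $a_k=\max_i|A_{i,k}|$. The sign drawn as the cost of date $T-1-i$ enters $d_k$ with a coefficient of modulus $|A_{i,k}|$. Averaging over that sign alone gives $\mathbb E^k|d_k|\ge a_k$. Hence $\mathbb E|y_{T-1}^n|^2\ge\sum a_k^2$. Summing over $\Xi_n$, and using (13) and Parseval's identity, proves the mean square bound.

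Now suppose that the exponent is positive. Fix $R$, and let $\Omega_R$ be the event that $\max_j\|Q_j^k-Q_j^*\|\le R$ for all $k$. Set $\tilde d_k=d_k$ when this inequality holds at step $k$. Otherwise, let $\tilde d_k$ be $a_k$ times an auxiliary fair sign drawn at step $k$. These are martingale differences, and

$$\mathbb E^k|\tilde d_k|\ge a_k/C,\qquad \mathbb E^k|\tilde d_k|^2\le Ca_k^2, \tag{16}$$

where $C$ depends on $R$ but not on $k$, $n$ or $\xi$.

We work conditionally on $\mathcal F_N$. Put $Y=v+\sum\tilde d_k$ and $A^2=|v|^2+\sum a_k^2$. Burkholder's square function inequality [Bur73], applied to real and imaginary parts, states that

$$\Big\|\big(|v|^2+\textstyle\sum|\tilde d_k|^2\big)^{1/2}\Big\|_{L^{3/2}}\le C_0\|Y\|_{L^{3/2}}$$

for an absolute constant $C_0$. By (16) and the convexity of the Euclidean norm, the left side is at least $A/C$. Also $\|Y\|_{L^2}\le CA$. Hölder's inequality gives

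$$\mathbb E|Y|^{3/2}\le t^{3/2}+\|Y\|_{L^2}^{3/2}\,\mathbb P(|Y|>t)^{1/4}.$$

Taking for $t$ a small multiple of $A$, we find $\mu>0$, independent of $n$ and $\xi$, such that

$$\mathbb P\Big(|Y|^2\ge\mu\sum a_k^2\ \Big|\ \mathcal F_N\Big)\ge\mu .$$

It follows that, with conditional probability at least $\mu/2$, this event occurs for a fraction at least $\mu/2$ of the frequencies in $\Xi_n$. On $\Omega_R$ we have $Y=y_{T-1}^n$, so (13) would then give $\|Q_0^n-Q_0^*\|>R$ for large $n$, which is impossible. Therefore

$$\mathbb P(\Omega_R\mid\mathcal F_N)\le1-\mu/2\qquad\text{for all large }n.$$

The left side tends a.s. to $\mathbf 1_{\Omega_R}$, by Lévy's zero-one law. Hence $\mathbb P(\Omega_R)=0$ for every $R$.

**5. Proof of (b).** The Fourier coefficients of $Q_{T-1}^k(\cdot,u)-Q_{T-1}^*(\cdot,u)$ satisfy (10) for $i=0$, with $\pi_u\alpha_k$ in place of $\alpha_k$ and with $\zeta_0^k=\hat\nu_k(\xi)/\pi_u$.

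A real random variable $J$ with $|J|\le C$ satisfies $\mathbb E|J-z|\ge\operatorname{Var}(J)/(4C)$ for every $z\in\mathbb C$. Applying this to the cost in (b), conditionally on the state and the control, shows that $\mathbb E^k|\zeta_0^k|$ is bounded away from zero. So (16) holds, with $\Omega_R$ defined from date $T-1$ alone.

If $c<\infty$, steps 2 to 4 apply with horizon $1$ and with $\pi_uc$ in place of $c$.

If $c=\infty$, choose a ball $B$ and numbers $\theta>0$ and $\sigma\in(0,1)$ such that $\hat K(\eta_k\xi)\le-\theta$ whenever $\eta_n\xi\in B$ and $N:=\lceil\sigma n\rceil\le k\le n$. Then

$$|A_{0,N}|\ge\theta\pi_u\alpha_N\prod_{N<k<n}(1+\theta\pi_u\alpha_k),$$

which grows faster than every power of $n$. Step 4 applies again. □

**Corollary 2.4.** *Let $c<\infty$.*

*(i) Suppose $b\ge1/(d+2s)$, and consider the regular problems of horizon $T$ with uniformly distributed states. Algorithm 2.1 converges a.s. to $Q^*$ on all of them if*

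$$cT\Lambda<\frac{b(1-bd)}2 .$$

*It is a.s. unbounded on one of them if the reverse strict inequality holds. Below the threshold, if $c\Lambda>0$, the supremum over these problems of $\limsup_n\log\mathcal E_0(n)/\log n$ equals $cT\Lambda/b-\beta$.*

*(ii) If $c>0$, the algorithm converges on all regular problems of all horizons if and only if $K$ is positive definite. If $c=0$, it does so for every kernel satisfying (A1).*

**Proof:** In (i) we may take $\bar p=1$, and $bs\ge\beta$. If $c>0$, then $\gamma=\infty$, so $r=\beta$. In both parts, $c\Lambda=0$ implies $\kappa=0<r$. The statements now follow from Theorem 2.2 and Theorem 2.3(a), taking $T$ large in (ii). □

In particular, take $b=1/(d+2s)$ and $1\ll k\alpha_k\ll\log k$. Then every kernel satisfying (A1) gives the error $n^{-s/(d+2s)+o(1)}$ at every horizon. This is the optimal exponent of nonparametric regression [Sto82].

*Remark 2.5.* **Random widths.** Suppose that the kernel is redrawn independently at each step, from a fixed family satisfying the two bounds of (A1) with a common constant. If the mean kernel satisfies (A1), Theorem 2.2 holds with the constant $\Lambda$ of the mean kernel. Indeed, the conditional mean of an update involves only the mean kernel, while the martingale terms are estimated through (2), which holds for every realization.

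For $d=1$, take the box $\mathbf 1_{\{|y|\le R\}}$ with $R$ uniform on $[0,1]$. Its mean is $(1-|y|)_+$, which is positive definite. Boxes of random width therefore give convergence for every finite $c$ and every horizon.

*Remark 2.6.* **Scope.** Theorem 2.3 does not contradict [BGRS06]. It shows that the hypotheses made there on the iterates do not follow from (1) and the approximation of the identity.

We have not treated equality in Corollary 2.4(i), the exact threshold when $b<1/(d+2s)$, or positive definite kernels when $c=\infty$.

## 3. The Box Kernel

Let $d=1$, $K=\frac12\mathbf 1_{[-1,1]}$ and $\eta_k=k^{-1/2}$. Each update moves all states within distance $\eta_k$ of the sample by the same amount. Here $s=b=1/2$, $\beta=1/4$ and $\hat K(t)=\sin t/t$.

The lobes of $\sin t/t^2$ alternate in sign and decrease in area. The supremum defining $\Lambda$ is thus reached on the first negative lobe:

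$$\Lambda=-\int_\pi^{2\pi}\frac{\sin t}{t^2}\,dt=\operatorname{Ci}(\pi)-\operatorname{Ci}(2\pi)\approx0.0962,$$

where $\operatorname{Ci}$ is the cosine integral. The threshold is $cT=1/(8\Lambda)\approx1.30$.

All the steps in the following table satisfy (1). The conclusions concern regular problems with uniformly distributed states.

| Step $\rho_k$ | Behaviour of Algorithm 2.1 |
|---|---|
| $1/\sqrt k$ | converges at every horizon |
| $\sqrt{\log k/k}$ | error at most $n^{-1/4+o(1)}$ at every horizon |
| $c\log k/\sqrt k$, with $8cT\Lambda<1$ | converges, with worst-case error exponent $2cT\Lambda-1/4$ |
| $c\log k/\sqrt k$, with $8cT\Lambda>1$ | a.s. unbounded on some problem $\mathcal P_\lambda$ |
| $k^{-a}$, with $1/4<a<1/2$ | a.s. unbounded on every problem with noise as in Theorem 2.3(b) |

For instance, the step $\rho_k=\log k/\sqrt k$ solves every such problem with one decision date. With two dates, the same step is almost surely unbounded on a problem with affine dynamics and costs $\pm1$, whose Q-functions are identically zero.
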